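\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}

\allowdisplaybreaks[1]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bn}{\mathsf{b}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ang}[1]{\langle #1\rangle}
\numberwithin{equation}{section}

\begin{document}

\title{The Price of Learning in Bayesian Bernoulli Bandits:\\
Targets and Exact-Dimensional Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Bernoulli bandit with $m\ge2$ arms, $n$ trials and a continuous prior density, and compare the optimal expected utility of the proportion of wins with that of a player who knows the best arm. For the probability of at least $k$ wins, where $k/n\to c\in(0,1)$, the difference is $(H(c)+o(1))\log n\log\log n/n$, with an explicit function $H$. For a nondecreasing utility $\varphi$ which is constant near $0$ and $1$ and whose Stieltjes measure has exact dimension $d\in(0,1]$, the difference is $(\frac{1+d}{4}\int H\,\ud\varphi+o(1))\log^2n/n$. As an application, we determine to first order how close one strategy can come to being optimal for all targets in a compact subinterval of $(0,1)$.
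\end{abstract}

\section{Introduction}
\label{sec:introduction}

In a Bernoulli bandit problem, a player makes $n$ trials, each on one of $m$ arms whose win probabilities $\theta_1,\dots,\theta_m$ are unknown. The problem goes back to Thompson \cite{Thompson}. Most of its theory concerns the expectation of the total number $S_n$ of wins. A player who must reach a quota cares instead about $P(S_n\ge k)$, and other players have other utility functions. Does the choice of utility change how one should learn, and how much learning costs?

In Feldman's model it does not. Here there are two arms, and the two win probabilities are known up to their order. Feldman \cite{Feldman} proved that the myopic strategy maximizes $E[S_n]$, and Rodman \cite{Rodman} extended this to many arms. Nouiehed and Ross \cite{NR} conjectured that the same strategy maximizes $P(S_n\ge k)$ for all $k$ and $n$. Chen, Lin and Zhang \cite{CLZ} proved the conjecture for two arms, by characterizing the utilities for which the myopic strategy is optimal. In that model one strategy therefore serves every increasing utility.

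We study the same question when the win probabilities themselves are unknown and have a continuous joint density $h$ on $[0,1]^m$. Write $h_{ij}(c,\omega)$ for the value of $h$ at the point with $\theta_i=\theta_j=c$ and remaining coordinates $\omega$, and put
\begin{equation}\label{eq:H}
H(c)=c(1-c)\sum_{i\ne j}\int_{[0,c]^{m-2}}h_{ij}(c,\omega)\,\ud\omega .
\end{equation}
The sum is over ordered pairs, and there is no integration if $m=2$. For the uniform prior, $H(c)=m(m-1)c^{m-1}(1-c)$. The \emph{regret} $R_n(\varphi)$ is the amount by which the optimal value of $E[\varphi(S_n/n)]$ falls short of its value for a player who knows the best arm.

The closest earlier result is the theorem of Lai \cite{Lai}; see also Kaufmann \cite{Kaufmann}. Under regularity conditions on the prior, it says in this notation that the linear utility has regret asymptotic to $\frac12\int H(c)\,\ud c\cdot\log^2n/n$. Other criteria have been studied from different angles. Berry and Fristedt \cite{BF} and Riou, Honda and Sugiyama \cite{RHS} considered goals and ruin, and Fan and Glynn \cite{FG} described the regret tails of strategies designed for the mean. Bubeck, Perchet and Rigollet \cite{BPR} showed that knowledge of the best mean and of a lower bound on the gaps makes the expected loss of wins bounded. We know of no earlier sharp asymptotics for the criterion of Nouiehed and Ross under a continuous prior.

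Our first result provides them. If $k/n\to c\in(0,1)$, the regret for the criterion $P(S_n\ge k)$ is
\begin{equation}\label{eq:intro1}
\bigl(H(c)+o(1)\bigr)\frac{\log n\,\log\log n}{n}.
\end{equation}
A target thus changes the order of the cost of learning.

Our second result identifies the property of the utility on which Lai's constant depends. Let $\varphi$ be nondecreasing and constant near $0$ and $1$, and suppose that the measure $\ud\varphi$ has exact dimension $d\in(0,1]$, as defined in Section \ref{sec:prelim}. Then
\begin{equation}\label{eq:intro2}
R_n(\varphi)=\Bigl(\frac{1+d}{4}\int H\,\ud\varphi+o(1)\Bigr)\frac{\log^2n}{n}.
\end{equation}
Absolutely continuous utilities have $d=1$, which gives Lai's factor $\frac12$. A Cantor function has $d=\log2/\log3$. As $d\downarrow0$ the factor tends to $\frac14$, and yet a single target has the smaller order \eqref{eq:intro1}. For the remaining nondecreasing utilities which are constant near $0$ and $1$, we prove only that the regret lies between the two extremes.

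Together these results measure the failure of stochastic optimality. Over the targets in an interval $[c_1,c_2]\subset(0,1)$, the best uniform approximation of the optimal probabilities by one strategy has error $(\frac12\max_{[c_1,c_2]}H+o(1))\log^2n/n$.

The proofs use several classical ideas. The iterated logarithm is familiar from tests of power one \cite{Farrell,Robbins}. The lower bound in \eqref{eq:intro1} rests on a truncation argument like that for the St.~Petersburg game \cite{Feller}, which we apply at both ends of the time horizon. The proof of \eqref{eq:intro2} adapts the change of measure of Lai and Robbins \cite{LR} and the confidence bounds of \cite{Lai,GC}.

Section \ref{sec:prelim} describes the model and collects basic estimates. In Section \ref{sec:main} we prove \eqref{eq:intro1}, then \eqref{eq:intro2}, and finally the corollaries.

\section{Preliminaries}
\label{sec:prelim}

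Fix $m\ge2$ and a continuous probability density $h$ on $[0,1]^m$. The vector $\theta$ is drawn from $h$. A strategy $\pi$ selects the arm $A_t$ of trial $t$ from the earlier outcomes. It may depend on $n$ and use independent randomization. Let $S_t$ be the number of wins in the first $t$ trials, and put $\theta^*=\max_j\theta_j$ and $\Delta_j=\theta^*-\theta_j$. We write $P_\theta,E_\theta$ when $\theta$ is given.

We may suppose that arm $j$ reads its outcomes from its own \emph{stream} of Bernoulli$(\theta_j)$ variables, all of them independent given $\theta$. Let $w_j(N)$ be the sum of the first $N$ entries, and $\hat\theta_j(N)=w_j(N)/N$. The \emph{count} of an arm is the number of times it has been played so far.

Throughout, a \emph{utility} is a function $\varphi(x)=\nu([0,x])$, where $\nu$ is a finite nonzero measure with compact support in $(0,1)$. It has \emph{exact dimension} $d$ if
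\[
\lim_{r\downarrow0}\frac{\log\nu([c-r,c+r])}{\log r}=d\qquad\text{for $\nu$-almost every $c$.}
\]
Let $S_n^*$ be binomial with parameters $n,\theta^*$ given $\theta$, and define
\[
R_{n,k}(\pi)=P(S_n^*\ge k)-P(S_n\ge k),
\]
\begin{equation}\label{eq:mixture}
R_n(\varphi,\pi)=E\bigl[\varphi(S_n^*/n)-\varphi(S_n/n)\bigr]=\int R_{n,\lceil nc\rceil}(\pi)\,\nu(\ud c).
\end{equation}

\noindent{\bf Problem.} Find the asymptotic behavior of $R_{n,k}=\inf_\pi R_{n,k}(\pi)$ and of $R_n(\varphi)=\inf_\pi R_n(\varphi,\pi)$.

\medskip
We use the abbreviations
\[
L=\log n,\qquad \ell=\log\log n,\qquad \bn(N,x;w)=\binom Nw x^w(1-x)^{N-w},
\]
with $\bn=0$ unless $0\le w\le N$. The Bernoulli relative entropy is $\kl(x,y)$; recall that $\kl(x,y)\ge2(x-y)^2$. The number $\varepsilon\in(0,1/20)$ is fixed until the end of each proof, and $n$ is large. The positive constants $C$ and $\delta$ may change from line to line. They may depend on the fixed data, including $\varepsilon$, but not on $n$ or on the strategy.

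The first lemma assigns a nonnegative part of the regret to each trial. It is the usual telescoping identity of dynamic programming.

\begin{lem}\label{lem:identity}
For every strategy and every $\theta$,
\[
P_\theta(S_n^*\ge k)-P_\theta(S_n\ge k)=E_\theta\sum_{t=1}^n\Delta_{A_t}\,\bn(n-t,\theta^*;k-1-S_{t-1}).
\]
\end{lem}
\begin{proof}
Let $v_t(s)=\sum_{w\ge k-s}\bn(n-t,\theta^*;w)$. Then $v_{t-1}(s)=\theta^*v_t(s+1)+(1-\theta^*)v_t(s)$. Given the past and $A_t$, the expectation of $v_{t-1}(S_{t-1})-v_t(S_t)$ is therefore $\Delta_{A_t}(v_t(S_{t-1}+1)-v_t(S_{t-1}))$. Sum over $t$.
\end{proof}

The next inequality is standard.

\begin{lem}\label{lem:max}
Consider either independent Bernoulli$(u)$ variables or a uniformly random arrangement of a finite binary string with a proportion $u$ of ones. Let $\bar X_N$ be the mean of the first $N$ entries. For $x\ge u$,
\[
P(\bar X_N\ge x\text{ for some }N\ge N_1)\le e^{-N_1\kl(x,u)}.
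\]
The same bound holds for the event $\{\bar X_N\le x\text{ for some }N\ge N_1\}$ if $x\le u$.
\end{lem}
\begin{proof}
By exchangeability, $\bar X_N$ is a reverse martingale. Apply Doob's inequality to $\exp(zN_1\bar X_N)$ and optimize over $z$. In the second case, use Hoeffding's theorem \cite[Theorem 4]{Hoeffding} that a continuous convex function of a sample sum has no larger expectation without replacement than with replacement.
\end{proof}

Since $h$ is bounded, error terms can be estimated under the uniform prior. Under that prior the streams are independent and $w_j(N)$ is uniform on $\{0,\dots,N\}$. After $w$ wins in $N$ plays, also when $N$ is a stopping time, the posterior density is $(N+1)\bn(N,\cdot\,;w)$. Let $\Theta_{N,w}$ have this density.

\begin{lem}\label{lem:beta}
1) For $N\ge1$ and $x\ge0$, each of the events $\pm(\Theta_{N,w}-w/N)\ge x$ has probability at most $e^{-2Nx^2}$.

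2) Let $N,M\ge1$ and $u$ be integers, $J=\min(N,M)$ and $g(w)=(u-w)/M-w/N$. For $G\ge0$,
\[
\sum_{w:\,g(w)\le G}\frac{\|(\Theta_{M,u-w}-\Theta_{N,w})^+\|_2}{(N+1)(M+1)}\le\frac{(G+C/\sqrt J)^2}{2(N+M)},
\]
where the two variables are independent and $0\le w\le N$, $0\le u-w\le M$.
\end{lem}
\begin{proof}
$P(\Theta_{N,w}\le y)$ is the probability of at least $w+1$ successes in $N+1$ Bernoulli$(y)$ trials. Since $(w+1)/(N+1)\ge w/N$, Lemma \ref{lem:max} gives the lower tail in 1). The upper tail follows by symmetry.

By 1), $\Theta_{M,u-w}-\Theta_{N,w}$ is stochastically at most $g(w)+Y/\sqrt J$, where $P(Y\ge x)=\min(1,2e^{-x^2/2})$ for $x\ge0$. The function $\psi(g)=\|(g+Y/\sqrt J)^+\|_2$ is nondecreasing. It is at most $g+C/\sqrt J$ for $g\ge0$, and $\int_{-\infty}^0\psi\le C/J$. The points $g(w)$ have spacing $\eta=1/N+1/M\le2/J$. Hence the sum of the numerators is at most
\[
\frac1\eta\int_{-\infty}^{G+\eta}\psi(g)\,\ud g\le\frac{NM}{N+M}\cdot\frac{(G+C/\sqrt J)^2}{2}.\qedhere
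\]
\end{proof}

The last lemma contains all that we need about dimension.

\begin{lem}\label{lem:dim}
Let $\nu$ have exact dimension $d\in(0,1]$ and let $\varepsilon<d$. There are $r_0>0$ and a nonempty compact set $\cK\subset\operatorname{supp}\nu$ with $\nu(\cK^c)\le\varepsilon$ such that, for $c\in\cK$ and $0<r\le r_0$,
\begin{equation}\label{eq:mass}
\nu([c-r,c+r])\le r^{d-\varepsilon},\qquad \nu([c+r^{1+\varepsilon},c+r])\ge r^{d+\varepsilon}.
\end{equation}
Moreover, for all intervals $I\subset[0,1]$ and all $0<r\le1$,
\begin{equation}\label{eq:cover}
\bigl|\{x\in I:\dist(x,\cK)\le r\}\bigr|\le Cr^{1-d-2\varepsilon}|I|^d,
\end{equation}
where $|\cdot|$ is Lebesgue measure.
\end{lem}
\begin{proof}
Fix $\eta>0$. The points $c$ with $\nu([c-r,c+r])\ge r^{d+\eta}$ meet at most $Cr^{-d-\eta}$ of the intervals $[ir,(i+1)r)$. Within one such interval, the points with $\nu([c,c+r])<r^{d+2\eta}$ have $\nu$-measure at most $r^{d+2\eta}$. So the points with both properties have measure at most $Cr^\eta$. The Borel--Cantelli lemma along dyadic $r$ now shows that $\nu([c,c+r])=r^{d+o(1)}$ for almost every $c$. Since $d>0$, removing $[c,c+r^{1+\varepsilon})$ does not change this exponent. Taking $r_0$ small and using inner regularity gives \eqref{eq:mass}.

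Inequality \eqref{eq:cover} is trivial if $r>|I|$. Otherwise, among the points of $\cK$ within distance $r$ of $I$, choose a maximal family with mutual distances greater than $2r$. Their $r$-neighborhoods are disjoint, each has mass at least $\delta r^{d+\varepsilon}$, and all lie within $4|I|$ of one chosen point. Their number is thus at most $C|I|^{d-\varepsilon}r^{-d-\varepsilon}\le C|I|^dr^{-d-2\varepsilon}$. Their $3r$-neighborhoods cover the set in \eqref{eq:cover}.
\end{proof}

\section{Main results}
\label{sec:main}

We begin with the criterion of Nouiehed and Ross.

\begin{thm}\label{thm:target}
Let $m\ge2$, let $h$ be continuous on $[0,1]^m$, and let $k=k_n$ satisfy $k/n\to c\in(0,1)$. Then
\[
\lim_{n\to\infty}\frac{n\,R_{n,k}}{\log n\,\log\log n}=H(c).
\]
\end{thm}

\begin{rem}\label{rem:uniform}
The sequence $k_n$ is arbitrary and $H$ is continuous. Hence, for $k=\lceil nc\rceil$, the convergence is uniform in $c$ on compact subsets of $(0,1)$.
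\end{rem}

Until the end of the proof of this theorem, put
\[
p=\frac{k-1}{n-1},\qquad\sigma^2=p(1-p),\qquad\ang N=\min(N,n-N).
\]
The \emph{deficit} of a binary string with $N$ entries and $w$ ones is $pN-w$. Let $D_j(N)=pN-w_j(N)$ and
\[
\tau_j(q)=\min\bigl\{1\le N\le n-1:\ D_j(N)\ge q\sigma\ang N^{1/2}\bigr\},
\]
with $\min\emptyset=\infty$. Note that the boundary narrows again as $N$ approaches $n$. Set
\[
q_0=\Bigl\lceil\sqrt{2\ell/(1-7\varepsilon)}\Bigr\rceil,\qquad N_0=\lfloor\varepsilon n/m\rfloor .
\]

\noindent{\bf Strategy $\mathsf T$.} In an opening round, for $j=1,\dots,m$ in turn, play arm $j$ until its count is $\min(\tau_j(q_0),N_0)$. Then perform rounds of level $q=q_0,q_0+1,\dots$. In the round of level $q$, for $j=1,\dots,m$ in turn, play arm $j$ until its count is $\tau_j(q)$. Stop after $n$ trials.

\medskip
This is well defined, since $\tau_j(q)$ is nondecreasing in $q$ and is infinite for large $q$. The strategy does not use the prior. Its analysis needs two properties of a single stream, for which we omit the index $j$.

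\begin{lem}\label{lem:bridge}
Let $q\ge q_0$ and $1\le M\le n-1$. Suppose that the first $M$ entries of a stream are a uniformly random arrangement of a string with $D(M)\le\varepsilon q\sigma\ang M^{1/2}$. Then
\[
P(\tau(q-1)\le M)\le Ce^{-\delta q^2}.
\]
\end{lem}
\begin{proof}
Changing randomly chosen ones into zeros increases all deficits, so we may assume $D(M)>-1$. The proportion $u$ of ones then satisfies $|u-p|\le q/\sqrt M$. Write
\[
D(N)=\bigl(uN-w(N)\bigr)+\frac NMD(M).
\]
For $N\le M$ the last term is at most $\varepsilon q\sigma\ang N^{1/2}$. Put $z=(1-2\varepsilon)q$. If $\tau(q-1)=N\le M$, it follows that $N<M$ and $uN-w(N)\ge z\sigma\min(N,M-N)^{1/2}$. So some initial or final segment, of length $N'$ say, has a mean which differs from $u$ by at least $z\sigma/\sqrt{N'}$.

By Lemma \ref{lem:max}, the lengths $N'<q^4$ contribute at most $4q^4e^{-2\sigma^2z^2}$. If a length $N'\ge q^4$ is possible, then $|u-p|\le1/q$. As $q_0\to\infty$, we then have $\kl(u\pm x,u)\ge(1-\varepsilon)x^2/(2\sigma^2)$ for $0\le x\le1/q$. Cover these lengths by at most $CL$ blocks $[N_1,(1+\varepsilon)N_1]$, and apply Lemma \ref{lem:max} with deviation $z\sigma/\sqrt{(1+\varepsilon)N_1}$ in each block. The total is at most
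\[
CL\exp\Bigl(-\frac{(1-\varepsilon)z^2}{2(1+\varepsilon)}\Bigr)\le CLe^{-(1-6\varepsilon)q^2/2}\le Ce^{-\varepsilon q^2/2},
\]
by the choice of $q_0$.
\end{proof}

\begin{lem}\label{lem:tau}
Under the uniform prior, for $q\ge1$ and integers $1\le s\le N$,
\[
P(N<\tau(q)\le N+s)\le Cq\sqrt s/N .
\]
\end{lem}
\begin{proof}
We may assume $N<n$. On the event in question, $x=q\sigma\ang N^{1/2}-D(N)$ is positive, so $p-\hat\theta(N)\le q/\sqrt N$. During the next $s$ steps the boundary falls by at most $q\sqrt s$, and the deficit rises by at most $q\sqrt s+Y$, where
\[
Y=s|\hat\theta(N)-\theta|+\max_{i\le s}|w(N+i)-w(N)-i\theta|.
\]
Thus $Y\ge x-2q\sqrt s$. Lemma \ref{lem:beta} and Doob's inequality give $E[Y^2\mid w(N)]\le Cs$. The possible values of $x$ have spacing one, and each has probability $1/(N+1)$. By Chebyshev's inequality the required probability is at most
\[
\frac1{N+1}\Bigl(2q\sqrt s+2+\sum_{i\ge1}\min(1,Cs/i^2)\Bigr)\le\frac{Cq\sqrt s}{N}.\qedhere
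\]
\end{proof}

\begin{lem}\label{lem:upperT}
Under the assumptions of Theorem \ref{thm:target},
\[
\limsup_{n\to\infty}\frac{nR_{n,k}(\mathsf T)}{L\ell}\le\frac{H(c)}{(1-\varepsilon)(1-7\varepsilon)}.
\]
\end{lem}
\begin{proof}
\emph{Step 1: indexing the plays.} Fix the best arm $i$, another arm $j$, and a round, of level $q$; the opening round is given level $q_0$. During the turn of $j$, each arm $l\ne j$ has a count $\kappa_l$ equal to one of
\[
0,\qquad\min(\tau_l(q_0),N_0),\qquad\tau_l(q-1),\qquad\tau_l(q).
\]
Which expression applies depends only on the round, $j$ and $l$. So $\kappa_l$ is a stopping time of stream $l$ alone. Call the arms other than $i,j$ \emph{side arms}, and let $K$ be the sum of their $\kappa_l$.

Suppose that $j$ is played at trial $t$ with count $N$, and put $M=n-1-N-K=\kappa_i+n-t$. The unused entries of stream $i$ are independent Bernoulli$(\theta^*)$ variables. The binomial factor in Lemma \ref{lem:identity} is therefore the conditional probability of
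\begin{equation}\label{eq:balance}
D_i(M)+D_j(N)+\sum_{\text{side }l}D_l(\kappa_l)=0 .
\end{equation}
Consequently $R_{n,k}(\mathsf T)$ is the sum over $i$, $j$, the rounds and $N$ of
\begin{equation}\label{eq:term}
E\bigl[\theta_i-\theta_j;\ \theta_i=\theta^*,\ \text{$j$ is played with count $N$ in this round, \eqref{eq:balance} holds}\bigr].
\end{equation}
Deficits rise by at most one per play. Hence, on this event,
\begin{equation}\label{eq:deficits}
D_j(N)\le q\sigma\ang N^{1/2},\qquad D_l(\kappa_l)\le Cq\ang{\kappa_l}^{1/2}\quad\text{for side arms $l$.}
\end{equation}
Given the side streams, \eqref{eq:balance} fixes $w_i(M)+w_j(N)$. For $N,M\ge1$ we can thus use Lemma \ref{lem:beta}, with
\begin{equation}\label{eq:g}
g=\frac{w_i(M)}M-\frac{w_j(N)}N=\frac{D_j(N)}N+\frac1M\Bigl(D_j(N)+\sum_{\text{side }l}D_l(\kappa_l)\Bigr).
\end{equation}
Every play belongs to at least one of three classes:
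\begin{itemize}
\item[(A)] it is in the opening round, so that $N<N_0$ and $M\ge(1-\varepsilon)n-1$;
\item[(B)] it is in the next round and $\kappa_i=N_0$, so that $N,M\ge N_0$;
\item[(C)] it is after the opening round and $\tau_i(q-1)\le M$.
\end{itemize}

\emph{Step 2: classes (A) and (B).} Here $g\le q_0\sigma/\sqrt N+Cq_0/\sqrt n$. Fix the side parameters $\omega$ and the side streams, and integrate over $\theta_i,\theta_j$. By Lemma \ref{lem:beta}, the term \eqref{eq:term} is at most $Cq_0^2/((N+1)n)$; for $N=0$ this is immediate. So the terms with $N<L^2$ or $N>n/L$, which include class (B), sum to $O(\ell^2/n)$.

Let $L^2\le N\le n/L$ and fix $\eta>0$. We have $w_j(N)/N\ge c-o(1)$ and $w_i(M)/M\le c+o(1)$. By part 1) of Lemma \ref{lem:beta}, we may restrict the integral to $c-\eta\le\theta_j<\theta_i\le c+\eta$, with an error smaller than any power of $n$. On this set, $h(\theta)I_{\{\theta_i=\theta^*\}}$ is at most
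\[
\bar h_\eta(\omega)=I_{\{\omega\in[0,c+\eta]^{m-2}\}}\sup_{|\theta_i-c|,\,|\theta_j-c|\le\eta}h(\theta).
\]
By part 2), the term is at most
\[
(1+o(1))\frac{\sigma^2q_0^2}{2N(1-\varepsilon)n}\int\bar h_\eta(\omega)\,\ud\omega .
\]
Sum over $N,i,j$, let $n\to\infty$ and then $\eta\downarrow0$. This gives the stated constant. It remains to show that class (C) is negligible.

\emph{Step 3: a small factor in class (C).} We now use the uniform prior. Put $n_i=M$, $n_j=N$ and $n_l=\kappa_l$ for side arms. Call the numbers $n_l$ and $w_l(n_l)$, $1\le l\le m$, the \emph{data}, write $\hat\theta_l=\hat\theta_l(n_l)$, and let
\[
\chi=\max_{l:\,n_l\ge1}\sqrt{n_l}\,|\hat\theta_l-\theta_l| .
\]
If \eqref{eq:balance} holds and $\theta_i=\theta^*$, then with $M'=n-1-M$,
\begin{equation}\label{eq:Di}
D_i(M)=\frac M{n-1}\sum_{l\ne i}n_l(\hat\theta_l-\hat\theta_i)
\le\chi\,\frac{M\sqrt{mM'}+M'\sqrt M}{M+M'}\le2\sqrt m\,\chi\ang M^{1/2}.
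\end{equation}
Split the event in \eqref{eq:term} according to the smallest integer $y\ge q$ with $2\sqrt m\,\chi\le\varepsilon\sigma y$.

Given $\theta$ and the data, the first $M$ entries of stream $i$ are uniformly arranged. If $y=q$, then \eqref{eq:Di} and Lemma \ref{lem:bridge} bound the conditional probability of $\tau_i(q-1)\le M$ by $Ce^{-\delta y^2}$. A given value $y>q$ has conditional probability at most $Ce^{-\delta y^2}$ given the data, by Lemma \ref{lem:beta}. In either case, by the Cauchy--Schwarz inequality, the conditional expectation of this part of \eqref{eq:term} given the data is at most
\begin{equation}\label{eq:small}
Ce^{-\delta y^2}\,\|(\Theta_{M,w_i(M)}-\Theta_{N,w_j(N)})^+\|_2 .
\end{equation}
Also, all the deficits in \eqref{eq:balance} are at most $Cy\sqrt n$ and their sum is zero. We may therefore impose the event
\[
\mathcal A_y=\{|D_l(N_0)|\le Cy\sqrt n\text{ for every side arm with }\kappa_l=N_0\}.
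\]

\emph{Step 4: summation.} Fix the side data with $s=n-K\ge1$. Let $V$ be the largest $\ang{\kappa_l}$ of a side arm, with $V=0$ if $m=2$. If some side arm has $\kappa_l>n/2$, then $N\le V$. Otherwise $n-N=M+1+K\le M+1+mV$. In both cases $\ang N\le M+1+mV$. With $J=\min(N,M)$, \eqref{eq:deficits} and \eqref{eq:g} give
\[
g\le\min\bigl(1,\ Cq(J^{-1/2}+\sqrt V/M)\bigr).
\]
Apply Lemma \ref{lem:beta} to \eqref{eq:small} and sum over $N$, noting that $N+M=s-1$ and $M\ge1$. The term $N=0$ has weight $1/s$. Since $\sum_M\min(1,V/M^2)\le C\sqrt V$, we obtain the bound
\[
Cq^2e^{-\delta y^2}\Phi,\qquad\Phi=\frac{\log(2s)+\sqrt V}{s}.
\]
We claim that
\begin{equation}\label{eq:Phi}
E[\Phi;\ \mathcal A_y,\ s\ge1]\le Cy^2L/n .
\end{equation}
For one side arm, the expectation of $\sqrt{\kappa_l}$, on the event that $\kappa_l<\infty$ and this arm satisfies the condition in $\mathcal A_y$, is at most $CyL$. Indeed, a crossing time contributes at most $Cq$ in each dyadic block, by Lemma \ref{lem:tau}. The value $N_0$ contributes at most $\sqrt{N_0}\cdot Cy\sqrt n/N_0\le Cy$. This proves the bound on $\{K\le n/2\}$.

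If $K>n/2$, some side arm has $\kappa_l>n/(2m)>N_0$, so that $\kappa_l$ is a crossing time. Condition on the other side arms, and let $K'$ be the sum of their counts. Then $V\le s+K'$ and $\Phi\le C/\sqrt s+\sqrt{K'}/s$. Lemma \ref{lem:tau}, applied to a bounded number of intervals, gives
\[
P\bigl(1\le s\le S,\ \kappa_l>n/(2m)\mid\text{other side arms}\bigr)\le Cq\sqrt S/n .
\]
Summing over dyadic $S\le2n$ bounds the conditional expectation of $\Phi$ on this event by $Cq(L+\sqrt{K'})/n$. The preceding paragraph now yields \eqref{eq:Phi}.

Thus class (C) contributes at most
\[
\frac{CL}n\sum_{q\ge q_0}\sum_{y\ge q}y^4e^{-\delta y^2}=o(L/n).\qedhere
\]
\end{proof}

We turn to the lower bound. For a binary string $X$ with $N$ entries, $w$ ones and deficit $D$, let $\lambda_X(u)=(u/p)^w((1-u)/(1-p))^{N-w}$. For small $x$,
\begin{equation}\label{eq:taylor}
\log\lambda_X(p+x)=-(1+O(x))\frac{Nx^2}{2\sigma^2}+O(|Dx|).
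\end{equation}
For a sequence, write $\lambda_N$ for this function of its first $N$ entries. Put $x_N=\sigma\sqrt{2(1-\varepsilon)\ell/N}$ and, for $N\ge n^\varepsilon$,
\[
\Gamma_N^\pm=\int_{N^{-1/2}}^{x_N}x\,\lambda_N(p\pm x)\,I_{\{\lambda_N(p\pm x)\le L^{1-\varepsilon/2}\}}\,\ud x .
\]
Clearly
\begin{equation}\label{eq:Gammabound}
\Gamma_N^\pm\le L^{1-\varepsilon/2}\ell/N .
\end{equation}
The following weak law is the source of the iterated logarithm.

\begin{lem}\label{lem:lln}
For independent Bernoulli$(p)$ entries and either sign, with probability tending to one,
\[
\sum_{n^a\le N<n^{a'}}\Gamma_N^\pm\ge(a'-a-2\varepsilon)\sigma^2L\ell\qquad\text{for all }\varepsilon\le a\le a'\le1-\varepsilon .
\]
\end{lem}
\begin{proof}
First fix $a<a'$ and call the sum $\Sigma$. Under the Bernoulli$(p\pm x)$ law with $x\le x_N$, the variable $\log\lambda_N(p\pm x)$ has mean at most $(1-\varepsilon+o(1))\ell$ and variance $O(\ell)$. By a change of measure and Chebyshev's inequality, $E\Gamma_N^\pm\sim x_N^2/2$ uniformly in $N$. Hence $E\Sigma\sim(1-\varepsilon)(a'-a)\sigma^2L\ell$.

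By \eqref{eq:Gammabound}, the pairs $N\le N'\le LN$ contribute at most $CL^{1-\varepsilon/2}\ell^2E\Sigma=o((E\Sigma)^2)$ to $E\Sigma^2$. For $N'>LN$, $x\le x_N$ and $x'\le x_{N'}$,
\[
E[\lambda_N(p\pm x)\lambda_{N'}(p\pm x')]=(1+xx'/\sigma^2)^N\le e^{2\ell/\sqrt L}.
\]
For these pairs, $E[\Gamma_N^\pm\Gamma_{N'}^\pm]\le(1+o(1))E\Gamma_N^\pm\,E\Gamma_{N'}^\pm$. Thus $\Sigma/E\Sigma\to1$ in probability. Apply this on a finite grid of mesh at most $\varepsilon/4$ and use the positivity of the terms.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:target}]
The upper bound follows from Lemma \ref{lem:upperT} on letting $\varepsilon\downarrow0$.

For the lower bound, take any sequence of strategies. Fix two arms, say $1$ and $2$, and fix the other parameters $\omega$, all smaller than $c$, with $h_0=h_{12}(c,\omega)>0$. Let $\mathcal R(\omega)$ be the integral of $h(\theta)$ times the expression in Lemma \ref{lem:identity}, over those $\theta_1,\theta_2$ which exceed all coordinates of $\omega$. We shall prove
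\begin{equation}\label{eq:pair}
\liminf_{n\to\infty}\frac{n\mathcal R(\omega)}{L\ell}\ge2c(1-c)h_0 .
\end{equation}
Different unordered pairs of arms give disjoint sets of parameters, so Fatou's lemma in $\omega$ will complete the proof.

\emph{Step 1: a reference measure.} Let $P_0$ be the law with $\theta_1=\theta_2=p$. Under $P_0$ we let both arms read their outcomes, in order of play, from one sequence $Y_1,Y_2,\dots$. Put
\[
Q=P_0(\,\cdot\mid Y_1+\dots+Y_{n-1}=k-1).
\]
Just before trial $t$, let $X_1,X_2$ be the strings observed on the two arms, and let $N_-$ be the smaller of their lengths. Suppose that the other arms have had $K$ plays and $v$ wins. Let $F$ be the unread part of $Y_1,\dots,Y_{n-1}$. Under $Q$, its length $s$ and its number $r$ of ones are determined by the history. We have $n-t=s-K$ and $k-1-S_{t-1}=r-v$.

Let $t^*$ be the first trial before which one of the conditions
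\begin{equation}\label{eq:stop}
s\ge n^\varepsilon(N_-+1),\qquad K\le\sqrt s/L^2,\qquad|r-ps|\le L\sqrt s
\end{equation}
fails. Since $s=K$ before trial $n$, we have $t^*\le n$. On the history before trial $t$, the density of $Q$ with respect to $P_0$ is $\bn(s,p;r)/\bn(n-1,p;k-1)$. Therefore $n\mathcal R(\omega)\ge E_Q\sum_{t<t^*}Z_t$, where
\[
Z_t=n\,\bn(n-1,p;k-1)\iint h(\theta)\Delta_{A_t}\lambda_{X_1}(\theta_1)\lambda_{X_2}(\theta_2)\frac{\bn(s-K,\theta^*;r-v)}{\bn(s,p;r)}\,\ud\theta_1\ud\theta_2 .
\]
Suppose that $t<t^*$ and $|\theta^*-p|\le L/\sqrt s$. Then $\bn(s-K,\theta^*;r-v)/\bn(s,\theta^*;r)$ is a product of $K$ factors, each equal to $1+O(L/\sqrt s)$. Hence
\begin{equation}\label{eq:ratio}
\frac{\bn(s-K,\theta^*;r-v)}{\bn(s,p;r)}=(1+o(1))\lambda_F(\theta^*).
\end{equation}

\emph{Step 2: a typical event.} For each of the two arms, form a sequence of length $\lfloor n^{1-\varepsilon}\rfloor$ from its first outcomes before $t^*$, completed if necessary by independent Bernoulli$(p)$ variables.

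When this arm is played before $t^*$ with count $N<\lfloor n^{1-\varepsilon}\rfloor$, we have $s\ge n^\varepsilon(N+1)/2$. If $N=N_-$ this follows from \eqref{eq:stop}, and otherwise from $s\ge n/2$. The chance of a win under $Q$ is $r/s$. So entry $N+1$ of the sequence, given the earlier entries, has mean within $2Ln^{-\varepsilon/2}(N+1)^{-1/2}$ of $p$. By the chain rule, the relative entropy of the sequence with respect to independent Bernoulli$(p)$ entries is $O(L^3n^{-\varepsilon})$. By Pinsker's inequality the total variation distance tends to zero.

The same is true of the first $\lfloor n^{1-\varepsilon}\rfloor$ entries of the reversed sequence $Y_{n-1},Y_{n-2},\dots$. Indeed, $N$ draws with and without replacement from an urn with $n-1$ balls of two colors differ by at most $4N/(n-1)$ in total variation \cite[Theorem 4]{DF}.

By Lemmas \ref{lem:max} and \ref{lem:lln}, there is thus an event $\cG$ with $Q(\cG)\to1$ on which the following hold:
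\begin{itemize}
\item both arm sequences satisfy the conclusion of Lemma \ref{lem:lln} for $\Gamma^-$, and their initial segments of each length $N$ have deficits of modulus at most $L\sqrt N$;
\item the reversed sequence satisfies the conclusion of Lemma \ref{lem:lln} for $\Gamma^+$;
\item the third condition in \eqref{eq:stop} never fails.
\end{itemize}

\emph{Step 3: the cost of one trial.} We work on $\cG$ with $t<t^*$. The whole string $Y_1,\dots,Y_{n-1}$ has deficit zero. Let $X$ be obtained from it by deleting at most $2n^{1-\varepsilon}$ entries whose total deficit has modulus at most $2Ln^{(1-\varepsilon)/2}$. Put $I=[p-A/\sqrt n,p+A/\sqrt n]$, with $A$ a large constant. By \eqref{eq:taylor} and $\bn(n-1,p;k-1)\sim(2\pi n\sigma^2)^{-1/2}$,
\begin{equation}\label{eq:gauss}
n\,\bn(n-1,p;k-1)\int_I\lambda_X(u)\,\ud u\ge1-\varepsilon .
\end{equation}
We restrict the integral defining $Z_t$ in three ways. In each, $\theta_1,\theta_2\to c$ uniformly, and \eqref{eq:ratio} and \eqref{eq:gauss} apply.

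(a) Suppose that arm $1$ or $2$ is played with count $N\in[n^\varepsilon,n^{1-2\varepsilon})$. Give it the parameter $p-x$, with $N^{-1/2}\le x\le x_N$, and let the other parameter range over $I$. The latter is $\theta^*$, and its likelihood factors involve all entries except those read by the played arm. Also $\Delta_{A_t}\sim x$. Hence
\[
Z_t\ge(1-2\varepsilon)h_0\Gamma_N^-,
\]
where $\Gamma_N^-$ belongs to the sequence of the played arm.

(b) Suppose that $s<n^{1-2\varepsilon}$ and that, of arms $1$ and $2$, the one with the larger count is played. Let its parameter range over $I$, and give the other arm the parameter $\theta^*=p+x$, with $s^{-1/2}\le x\le x_s$. Since $N_-\le sn^{-\varepsilon}$, the past outcomes of that other arm have likelihood ratio $1+o(1)$, by \eqref{eq:taylor}. Hence
\[
Z_t\ge(1-2\varepsilon)h_0\Gamma_s^+,
\]
where $\Gamma_s^+$ belongs to the reversed sequence.

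(c) Suppose that an arm other than $1,2$ is played. Give an arm of the pair with count $N_-$ the parameter $p-x$, with $1\le xL\sqrt{N_-+1}\le2$, and let the other parameter range over $I$. The latter is $\theta^*$, since $N_-+1\le n^{1-\varepsilon}$. The likelihood ratio of the former arm is bounded below, by \eqref{eq:taylor}, and so is $\Delta_{A_t}$. Hence
\[
Z_t\ge\delta\big/\bigl(L\sqrt{N_-+1}\bigr).
\]

\emph{Step 4: the total cost.} Now let $s,K,N_-$ denote the values just before trial $t^*$. If the first condition in \eqref{eq:stop} still holds, the second fails, and $K>n^{\varepsilon/2}\sqrt{N_-+1}/L^2$. Since $N_-$ is nondecreasing in time, (c) gives $\sum Z_t\ge\delta n^{\varepsilon/2}/L^3$, which is of larger order than $L\ell$.

Otherwise write $N_-+1=n^a$, so that $s<n^{a+\varepsilon}$. We add three contributions, from disjoint sets of trials, measured in units of $(1-2\varepsilon)h_0\sigma^2L\ell$.
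\begin{itemize}
\item The larger count is at least $n^{1-2\varepsilon}$, since otherwise $s\ge n/2>n^\varepsilon(N_-+1)$. By (a), that arm contributes at least $1-5\varepsilon$.
\item The other arm has been played with every count below $n^a-1$. By (a), it contributes at least $a-5\varepsilon-o(1)$.
\item Every integer in $[n^{a+\varepsilon},n^{1-2\varepsilon})$ was the length of $F$ at exactly one play of arm $1$ or $2$. All but at most $n^a$ of these plays fall under (b), and by \eqref{eq:Gammabound} the omitted terms $\Gamma^+$ sum to $o(1)$. These plays contribute at least $1-a-5\varepsilon-o(1)$.
\end{itemize}
A bound is trivially valid when the corresponding range is empty. The exponent $a$ cancels, and the sum is at least $2-15\varepsilon-o(1)$. Since $Q(\cG)\to1$, letting $\varepsilon\downarrow0$ proves \eqref{eq:pair}.
\end{proof}

\begin{rem}
The cancellation of $a$ shows why both ends of the horizon enter. A player can save on the early trials by testing the second arm less. The bound for the final trials then increases by the same amount.
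\end{rem}

We now consider utilities whose increase is spread over many targets.

\begin{thm}\label{thm:dim}
Let $m\ge2$ and let $h$ be continuous on $[0,1]^m$. Let $\varphi(x)=\nu([0,x])$, where $\nu$ is a finite measure with compact support in $(0,1)$ and exact dimension $d\in(0,1]$. Then
\[
\lim_{n\to\infty}\frac{n\,R_n(\varphi)}{\log^2n}=\frac{1+d}4\int H(c)\,\nu(\ud c).
\]
\end{thm}

\begin{rem}
A point mass has exact dimension zero. By Theorem \ref{thm:target}, the formula fails for it whenever $H(c)>0$. So the assumption $d>0$ cannot be removed.
\end{rem}

Put $\beta=(1+d)/2$. For $\gamma\in\{\beta,1\}$, define the upper confidence bound
\[
U_j^\gamma(N)=\max\bigl\{x\in[\hat\theta_j(N),1]:\ N\kl(\hat\theta_j(N),x)\le f_\gamma(N)\bigr\},
\]
where $f_\gamma(N)=\gamma\log(n/N)+2\varepsilon L$ and $U_j^\gamma(0)=1$. The next strategy explores at the reduced rate $\beta$ as long as all arms remain compatible with a given compact set $\cK$.

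\medskip
\noindent{\bf Strategy $\mathsf U$.} An \emph{alarm} occurs the first time that some arm $j$ with count $N\ge1$ satisfies $\dist(\hat\theta_j(N),\cK)>L/\sqrt N$. In the first $\lfloor n/2\rfloor$ trials, play an arm with the largest $U^\beta$ before the alarm, and an arm with the largest $U^1$ after it. Then choose an arm with the largest count and play it in all remaining trials.

\begin{lem}\label{lem:upperU}
Let $d\in(0,1]$ and let $\cK\subset[c_1,c_2]\subset(0,1)$ be a nonempty compact set satisfying \eqref{eq:cover}. Put $\gamma(c)=\beta$ for $c\in\cK$ and $\gamma(c)=1$ otherwise. Uniformly in $c\in[c_1,c_2]$,
\[
\frac{nR_{n,\lceil nc\rceil}(\mathsf U)}{L^2}\le(1+\varepsilon)^2\Bigl(\frac{\gamma(c)}2+2\varepsilon\Bigr)H(c)+o(1).
\]
\end{lem}
\begin{proof}
Put $k=\lceil nc\rceil$. Let $i$ be the best arm, $N_j$ the final count of arm $j$, and $\rho=\sum_j\Delta_jN_j$. The final counts are determined by the first $\lfloor n/2\rfloor$ trials.

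\emph{Step 1: a coupling.} Take independent uniform variables $V_t$. Let trial $t$ be a win if $V_t\le\theta_{A_t}$, and let $S_n^*$ count the $t$ with $V_t\le\theta_i$. For $u>0$, successive conditioning gives $E_\theta\exp(u(S_n^*-S_n)-(e^u-1)\rho)\le1$. Choose $u$ with $e^u-1=(1+\varepsilon)u$, and put $\xi(\rho)=(1+\varepsilon)\rho+2L/u$. Then
\begin{equation}\label{eq:window}
R_{n,k}(\mathsf U)=P(S_n<k\le S_n^*)\le P\bigl(0\le S_n^*-k<\xi(\rho)\bigr)+n^{-2}.
\end{equation}
Let $B$ be an event determined by the first $\lfloor n/2\rfloor$ trials, and let $x\ge1$. Then
\begin{equation}\label{eq:local}
P_\theta(B,\ 0\le S_n^*-k<x)\le P_\theta(B)\Psi_x(\theta_i)+2n^{-2},
\end{equation}
where
\[
\Psi_x(y)=C\min(1,x/\sqrt n)\,I_{\{|y-c|\le x/n+2\sqrt{L/n}\}},\qquad\int\Psi_x\le\frac{Cx\sqrt L}n .
\]
Outside the support of $\Psi_x$, this follows from Lemma \ref{lem:max}. Inside it, the claim is trivial if $x\ge\sqrt n$. If $x<\sqrt n$, the second half of the trials adds to $S_n^*$ an independent binomial variable whose atoms are at most $C/\sqrt n$.

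\emph{Step 2: bounds on the counts.} For $z\ge0$ let $\mathcal E_\gamma(z)=\{\min_{N\le n}U_i^\gamma(N)<\theta_i-z\}$. Recall that $\kl(x,x'')\ge\kl(x,x')+\kl(x',x'')$ if $x\le x'\le x''$. So on $\mathcal E_\gamma(z)$ there is an $N$ with $\hat\theta_i(N)<\theta_i$ and $N\kl(\hat\theta_i(N),\theta_i)\ge f_\gamma(N)+2Nz^2$. By Lemma \ref{lem:max}, this occurs in a block $[N',(1+1/L)N']$ with probability at most $Cn^{-2\varepsilon}(N'/n)^\gamma e^{-N'z^2}$. There are $O(L^2)$ blocks, so
\begin{equation}\label{eq:under}
P_\theta(\mathcal E_\gamma(z))\le CL^2n^{-2\varepsilon}\min\bigl(1,(nz^2)^{-\gamma}\bigr).
\end{equation}

Let $\cG$ be the event that $|\hat\theta_j(N)-\theta_j|\le2\sqrt{L/N}$ for all $j$ and $1\le N\le n$. Then $P_\theta(\cG^c)\le2mn^{-7}$. On $\cG$ we have $U_j^\gamma(N)\le\theta_j+3\sqrt{L/N}$. Thus, on $\cG\setminus\mathcal E_\gamma(\Delta_j/2)$, the index $U^\gamma$ selects $j$ only at counts $N\le36L/\Delta_j^2$. On $\cG$ and before the alarm, the index selects $j$ only at counts not exceeding
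\[
t_j=\min\bigl(n,\ 4L^2/\dist(\theta_j,\cK)^2\bigr).
\]
The second half of the trials multiplies a count by at most a constant depending on $m$. For a suitable $C_1=C_1(m)\ge1$, put
\[
B_j=\{N_j>C_1L/\Delta_j^2\},\qquad B_j'=\{N_j>C_1\max(L/\Delta_j^2,t_j)\}.
\]
Since $\mathcal E_1(z)\subset\mathcal E_\beta(z)$, we get
\begin{equation}\label{eq:Bj}
P_\theta(B_j)\le CL^2n^{-2\varepsilon}(n\Delta_j^2)^{-\beta},\qquad P_\theta(B_j')\le CL^2n^{-2\varepsilon}(n\Delta_j^2)^{-1}.
\end{equation}

For the typical counts, define
\[
\bar N(\Delta)=\Bigl\lceil\frac{2(1+\varepsilon)c(1-c)}{\Delta^2}\bigl(\gamma(c)\log(n\Delta^2)+2\varepsilon L\bigr)\Bigr\rceil\quad\text{if }\frac L{\sqrt n}\le\Delta\le\frac1L,
\]
and $\bar N(\Delta)=\min(n,C_1L/\Delta^2)$ otherwise. Put $\bar\rho=\sum_{j\ne i}\Delta_j\bar N(\Delta_j)$, so that $\bar\rho\le C\sqrt{nL}$. We claim that
\begin{equation}\label{eq:typical}
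P_\theta(\rho>\bar\rho)\le n^{-\delta}\qquad\text{if }|\theta_i-c|\le C\sqrt{L/n}.
\end{equation}
Work on $\cG\setminus\mathcal E_\beta(0)$, where no $B_j$ occurs. Every arm with current count $N\ge1$ then has $|\hat\theta_j(N)-c|\le C\sqrt{L/N}$. If $c\in\cK$, there is therefore no alarm. In either case the index in use is at most $U^{\gamma(c)}$, and the index of arm $i$ is at least $\theta_i$.

Let $L/\sqrt n\le\Delta_j\le1/L$ and $\bar N=\bar N(\Delta_j)$. Since $\bar N=o(n)$, the inequality $N_j>\bar N$ requires $U_j^{\gamma(c)}(\bar N)\ge\theta_i$. As $\bar N\ge\Delta_j^{-2}$, we have
\[
f_{\gamma(c)}(\bar N)/\bar N\le\Delta_j^2\big/\bigl(2(1+\varepsilon)c(1-c)\bigr).
\]
The quadratic expansion of $\kl$ near $c$ then gives $\hat\theta_j(\bar N)-\theta_j\ge\varepsilon\Delta_j/4$. This has probability at most $\exp(-\varepsilon^2\bar N\Delta_j^2/8)\le n^{-\delta}$. With \eqref{eq:under}, this proves \eqref{eq:typical}.

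\emph{Step 3: the main term.} Consider the part of \eqref{eq:window} with $\rho\le\bar\rho$. Up to an error $O(n^{-2})$, we may assume $|\theta_i-c|\le C\sqrt{L/n}$. Use $\theta_i$ and the gaps as coordinates, and extend $h$ continuously outside the cube. Replacing $\theta_i$ by $c$ with the gaps fixed changes $h$ by $o(1)$, uniformly. The number $\bar\rho$ depends only on the gaps and $c$, and $\int_0^1\bn(n,y;w)\,\ud y\le1/n$ for every $w$. So integration over $\theta_i$ gives at most $(\xi(\bar\rho)+1)/n$.

The integral of $\Delta\bar N(\Delta)$ over $[0,1]\setminus[L/\sqrt n,1/L]$ is $O(L\ell)$. Over $[L/\sqrt n,1/L]$, where $\theta_j=c+o(1)$, it is at most
\[
2(1+\varepsilon)c(1-c)\bigl(\gamma(c)/4+\varepsilon\bigr)L^2+1 .
\]
Integrating over the other gaps and summing over $i\ne j$ gives the bound in the lemma.

\emph{Step 4: the other terms.} Suppose that $\rho>\bar\rho$, and let $j$ maximize $\Delta_jN_j$, so that $\rho\le m\Delta_jN_j$. We apply \eqref{eq:local} in three cases, and show that each contributes $o(1/n)$.

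If $B_j$ does not occur, then $\xi(\rho)\le C(L+\min(n\Delta_j,L/\Delta_j))\le C\sqrt{nL}$. By \eqref{eq:typical}, integration over $\theta_i$ and $\Delta_j$ gives at most $Cn^{-\delta}L^{5/2}/n$.

If $B_j'$ occurs, then $\Delta_j\ge\sqrt{L/n}$ and $\xi(\rho)\le Cn\Delta_j$. By \eqref{eq:Bj} we get at most
\[
CL^2n^{-2\varepsilon}\int_{n^{-1/2}}^1\frac{\Delta\sqrt L}{n\Delta^2}\,\ud\Delta=o(1/n).
\]

Finally, on $B_j\setminus B_j'$ we have $L/\Delta_j^2<t_j$ and $\xi(\rho)\le Ct_j\Delta_j$. Divide these parameters into $O(L^2)$ dyadic classes $\Delta_j\in(\Delta/2,\Delta]$, $t_j\in(t/2,t]$, with $t\le2n$. On the support of $\Psi_{Ct\Delta}$ we have $|\theta_i-c|\le C\Delta$. Hence $|\theta_j-c|\le C\Delta$, and also $\dist(\theta_j,\cK)\le CL/\sqrt t$. By \eqref{eq:cover}, such $\theta_j$ form a set of measure at most $CLn^\varepsilon t^{-(1-d)/2}\Delta^d$. A class therefore contributes at most
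\[
CL^2n^{-2\varepsilon}(n\Delta^2)^{-\beta}\cdot\frac{t\Delta\sqrt L}n\cdot Ln^\varepsilon t^{-(1-d)/2}\Delta^d
=\frac{CL^{7/2}n^{-\varepsilon}}n\Bigl(\frac tn\Bigr)^\beta ,
\]
because $2\beta=1+d$. The sum over the classes is $o(1/n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim}]
Let $\varepsilon<d$ and take $\cK$ from Lemma \ref{lem:dim}. The upper bound follows from Lemma \ref{lem:upperU} and \eqref{eq:mixture} on letting $\varepsilon\downarrow0$. For the lower bound, it therefore suffices to consider strategies with $R_n(\varphi,\pi)\le CL^2/n$.

\emph{Step 1: a family of parameters.} Fix $i\ne j$ and put
\[
\Omega=\{(c,\omega):\ c\in\cK,\ \omega\in[0,c-\varepsilon]^{m-2},\ h_{ij}(c,\omega)\ge\varepsilon\}.
\]
Fix $a>0$ such that $\alpha=\beta(1-2a)-5\varepsilon$ is positive. Let $\Delta=n^{-a}$ and $T=\lfloor n^{1-\varepsilon}\rfloor$.

Define a finite measure $\mu_n$ as follows. Choose $(c,\omega)$ according to $\nu(\ud c)\ud\omega$ on $\Omega$. Choose $\theta_i$ with density $n\bn(n-1,\cdot\,;\lceil nc\rceil-1)$, restricted to $|\theta_i-c|\le L/\sqrt n$. Set $\theta_j=\theta_i-\Delta$, let the other parameters be $\omega$, and run the strategy. By Lemma \ref{lem:beta}, the restriction removes mass $o(1)$, and $\sqrt n(\theta_i-c)$ is tight. Put
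\[
N^*=\frac{\alpha L}{\kl(\theta_j,\theta_i)}\sim\frac{2c(1-c)\alpha L}{\Delta^2},\qquad\rho_t=\sum_{u\le t}\Delta_{A_u}.
\]
Since $1-2a>5\varepsilon$, we have $N^*=o(T)$ and $\Delta N^*=o(\sqrt n)$.

Let $\cG$ be the event that $|S_t-t\theta_i+\rho_t|\le n^{1/2-\varepsilon/4}$ for all $t\le T$, and that $|w_j(N)-N\theta_j|\le L^{3/4}/\Delta$ for all counts $N\le N^*$ reached by arm $j$ in the first $T$ trials. Doob's inequality gives $\mu_n(\cG^c)\to0$. We next show that
\begin{equation}\label{eq:must}
\mu_n(B)\to0,\qquad\text{where }B=\cG\cap\{\rho_T<\Delta N^*\}.
\end{equation}

\emph{Step 2: a change of measure.} Let $\Omega_n$ be the set of pairs $(\theta_i,\omega)$ which occur above. By \eqref{eq:mass}, their density under $\mu_n$ is at most $C\sqrt n\,(2L/\sqrt n)^{d-\varepsilon}$. Hence
\begin{equation}\label{eq:density}
\mu_n(B)\le n^{(1-d)/2+\varepsilon}\int_{\Omega_n}P_\theta(B)\,\ud\theta_i\ud\omega .
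\end{equation}
Fix a pair in $\Omega_n$ and a corresponding $c$, and put $r=\Delta/L$. Replace $\theta_j$ by $y\in[\theta_i,\theta_i+2r]$, which makes arm $j$ the best. The prior density at the new point is at least $\varepsilon/2$. On $B$, arm $j$ is played fewer than $N^*$ times in the first $T$ trials. The log likelihood ratio of the old parameter to the new one, for these trials, is therefore at most
\[
N^*\kl(\theta_i-\Delta,y)+CL^{3/4}\le(\alpha+\varepsilon)L .
\]
Also, at least $T/2$ of these trials use other arms, whose new gaps are at least $y-\theta_i$.

Let $t\le T$ and $c'\in[c+r^{1+\varepsilon},c+r]$. On $B$ we have $S_{t-1}=(t-1)\theta_i+o(\sqrt n)$. Since $L/\sqrt n=o(r^{1+\varepsilon})$,
\[
\frac{\lceil nc'\rceil-1-S_{t-1}}{n-t}=\theta_i+(1+o(1))(c'-c).
\]
Part 1) of Lemma \ref{lem:beta} then gives
\[
\int_{\theta_i}^{\theta_i+2r}(y-\theta_i)\,\bn(n-t,y;\lceil nc'\rceil-1-S_{t-1})\,\ud y\ge\frac{r^{1+\varepsilon}}{2n}.
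\]
These targets $c'$ have $\nu$-measure at least $r^{d+\varepsilon}$, by \eqref{eq:mass}. Apply Lemma \ref{lem:identity} at the new parameters and use \eqref{eq:mixture} and \eqref{eq:density}. We obtain
\begin{align*}
nR_n(\varphi,\pi)&\ge\delta\,T\,r^{1+d+2\varepsilon}\,n^{-\alpha-\varepsilon}\int_{\Omega_n}P_\theta(B)\,\ud\theta_i\ud\omega\\
&\ge\delta L^{-3}n^{\beta(1-2a)-\alpha-4\varepsilon}\mu_n(B)=\delta L^{-3}n^\varepsilon\mu_n(B).
\end{align*}
The left side is $O(L^2)$, so \eqref{eq:must} follows.

\emph{Step 3: the cost of exploration.} Let $R^{ij}$ be the part of $R_n(\varphi,\pi)$ on which $i$ is the best arm and $j$ the second best. Substituting $\theta_j=\theta_i-n^{-a}$ in Lemma \ref{lem:identity} gives
\[
nR^{ij}=\int_0^\infty n^{-a}L\,Z_n(a)\,\ud a
\]
with $Z_n\ge0$. For each $a$ as in Step 1 and all large $n$,
\[
Z_n(a)\ge\int h(\theta)\sum_{t\le T}\Delta_{A_t}\frac{\bn(n-t,\theta_i;\lceil nc\rceil-1-S_{t-1})}{\bn(n-1,\theta_i;\lceil nc\rceil-1)}\,\ud\mu_n .
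\]
On $\cG\setminus B$, retain only the trials with $\rho_{t-1}<\Delta N^*$. Their gaps sum to at least $\Delta N^*$. For these trials $t=o(n)$ and $S_{t-1}=(t-1)\theta_i+o(\sqrt n)$. By the local limit theorem for the binomial distribution, the displayed ratio is $1+o(1)$, uniformly when $\sqrt n|\theta_i-c|$ is bounded. Tightness and \eqref{eq:must} now give
\[
\liminf_{n\to\infty}\frac{n^{-a}Z_n(a)}L\ge2\alpha\int_\Omega c(1-c)h_{ij}(c,\omega)\,\nu(\ud c)\ud\omega .
\]
Apply Fatou's lemma in $a$, sum over $i\ne j$ and let $\varepsilon\downarrow0$. Since
\[
\int_0^{1/2}2\beta(1-2a)\,\ud a=\frac{1+d}4,
\]
the lower bound follows.
\end{proof}

Two corollaries follow. The first shows that single targets and absolutely continuous utilities are the extreme cases. The second is the counterpart, for continuous priors, of the question of Nouiehed and Ross. In both, $m\ge2$ and $h$ is continuous on $[0,1]^m$.

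\begin{cor}
Let $\varphi(x)=\nu([0,x])$ for any finite measure $\nu$ with compact support in $(0,1)$. Then
\[
\Bigl(\int H\,\ud\nu-o(1)\Bigr)\frac{\log n\,\log\log n}n\le R_n(\varphi)\le\Bigl(\frac12\int H\,\ud\nu+o(1)\Bigr)\frac{\log^2n}n .
\]
\end{cor}
\begin{proof}
The lower bound follows from \eqref{eq:mixture} and Remark \ref{rem:uniform}. For the upper bound, use Lemma \ref{lem:upperU} with $d=1$ and with $\cK$ an interval containing the support of $\nu$, and let $\varepsilon\downarrow0$.
\end{proof}

\begin{cor}[Distance from stochastic optimality]
Let $0<c_1<c_2<1$, and let $P^\pi$ denote probability under the strategy $\pi$. Then
\begin{multline*}
\inf_\pi\ \sup_{c\in[c_1,c_2]}\Bigl(\sup_{\pi'}P^{\pi'}(S_n\ge nc)-P^\pi(S_n\ge nc)\Bigr)\\
=\Bigl(\frac12\max_{[c_1,c_2]}H+o(1)\Bigr)\frac{\log^2n}n .
\end{multline*}
In particular, if $H$ is not identically zero, then for all large $n$ no strategy stochastically maximizes the number of wins.
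\end{cor}
\begin{proof}
The difference in parentheses on the left is $R_{n,\lceil nc\rceil}(\pi)-R_{n,\lceil nc\rceil}$. The second term is $o(L^2/n)$ uniformly in $c$, by Remark \ref{rem:uniform}. The upper bound thus follows from Lemma \ref{lem:upperU} with $d=1$ and $\cK=[c_1,c_2]$.

For the lower bound, let $\nu$ be the uniform probability measure on a subinterval of $[c_1,c_2]$. By \eqref{eq:mixture} and Theorem \ref{thm:dim}, every strategy satisfies
\[
\sup_{c\in[c_1,c_2]}R_{n,\lceil nc\rceil}(\pi)\ge R_n(\varphi)=\Bigl(\frac12\int H\,\ud\nu+o(1)\Bigr)\frac{L^2}n .
\]
Shrink the subinterval to a point at which $H$ attains its maximum on $[c_1,c_2]$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BF} D.~A. Berry and B. Fristedt. Two-armed bandits with a goal, I. One arm known. \emph{Adv. Appl. Probab.} 12 (1980), 775--798.

\bibitem{BPR} S. Bubeck, V. Perchet and P. Rigollet. Bounded regret in stochastic multi-armed bandits. \emph{Proc. Conference on Learning Theory}, 2013.

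\bibitem{CLZ} Z. Chen, Y. Lin and J. Zhang. A confirmation of a conjecture on the Feldman's two-armed bandit problem. arXiv:2206.00821, 2022.

\bibitem{DF} P. Diaconis and D. Freedman. Finite exchangeable sequences. \emph{Ann. Probab.} 8 (1980), 745--764.

\bibitem{FG} L. Fan and P.~W. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.

\bibitem{Farrell} R.~H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. \emph{Ann. Math. Statist.} 35 (1964), 36--72.

\bibitem{Feldman} D. Feldman. Contributions to the ``two-armed bandit'' problem. \emph{Ann. Math. Statist.} 33 (1962), 847--856.

\bibitem{Feller} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~I, 3rd ed., Chapter X. Wiley, 1968.

\bibitem{GC} A. Garivier and O. Capp\'e. The KL-UCB algorithm for bounded stochastic bandits and beyond. \emph{Proc. Conference on Learning Theory}, 2011.

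\bibitem{Hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.

\bibitem{Kaufmann} E. Kaufmann. On Bayesian index policies for sequential resource allocation. \emph{Ann. Statist.} 46 (2018), 842--865.

\bibitem{Lai} T.~L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. \emph{Ann. Statist.} 15 (1987), 1091--1114.

\bibitem{LR} T.~L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. \emph{Adv. Appl. Math.} 6 (1985), 4--22.

\bibitem{NR} M. Nouiehed and S.~M. Ross. A conjecture on the Feldman bandit problem. \emph{J. Appl. Probab.} 55 (2018), 318--324.

\bibitem{RHS} C. Riou, J. Honda and M. Sugiyama. The survival bandit problem. arXiv:2206.03019, 2022.

\bibitem{Robbins} H. Robbins. Statistical methods related to the law of the iterated logarithm. \emph{Ann. Math. Statist.} 41 (1970), 1397--1409.

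\bibitem{Rodman} L. Rodman. On the many-armed bandit problem. \emph{Ann. Probab.} 6 (1978), 491--498.

\bibitem{Thompson} W.~R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika} 25 (1933), 285--294.

\end{thebibliography}

\end{document}
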